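\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RPhi}{\mathcal{R}^{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Proof of the Convergence Rate of\\ Two Tower Recommendation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two tower recommenders predict a rating by the inner product of a user embedding and an item embedding, each computed by a deep network. The main theorem of Jaiswal (2024) bounds the squared error of such a model, fitted to $n$ ratings, by a multiple of $n^{-2\beta/(2\beta+d)}\log^2 n$ with exponentially high probability. Here $\beta$ is the smoothness of the true embeddings and $d$ is the larger intrinsic dimension of the two feature sets. Its proof rests on an approximation theorem for sets of low Minkowski dimension and on a chaining inequality. We give a short proof that uses neither. A telescoping sum of ReLUs is an exact partition of unity on an arbitrary set, and this reduces the approximation problem to a single power $t^q$ of one variable. The statistical part needs one exponential moment and one union bound. We obtain the same rate and leading constant, with network parameters of the same orders and a smaller failure probability. Three counterexamples show where the printed statement cannot be taken literally.
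\end{abstract}

\section{Introduction}
Large recommender systems often embed users and items by two separate neural networks and score a pair by an inner product \cite{yi}. The features have many coordinates but tend to lie on sets of small dimension, and one expects the smaller number to govern how many ratings are needed. Jaiswal \cite[Theorem 4.5]{jaiswal} makes this precise for penalized least squares over sparse ReLU towers of bounded depth. With $n$ ratings, smoothness $\beta$, intrinsic dimension $d_{ui}=\max\{d_u,d_i\}$ and depth $L_{ui}$, the conclusion is
\begin{equation}\label{eq:source}
P\Big(\|\hat R-R^*\|^2_{L^2(\mu_{ui})}\le L_{ui}\,n^{-\frac{2\beta}{2\beta+d_{ui}}}\log^2 n\Big)\ge 1-24\exp\Big(-C_1\,n^{\frac{d_{ui}}{2\beta+d_{ui}}}\log n\Big).
\end{equation}
The proof imports its approximation bound from Nakada and Imaizumi \cite{nakada}. It then bounds a bracketing entropy through three lemmas, splits the model class into a doubly indexed family of shells, and applies a chaining inequality of Shen and Wong \cite{shen} on each shell.

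\medskip\noindent\textbf{Contributions:} We prove \eqref{eq:source}, including the approximation bound, with no tool deeper than Taylor's theorem and Markov's inequality. The main simplification is the following. Let $\sigma$ be the ReLU and let $b_1,\dots,b_m\ge0$ be bumps whose sum is at least $1$ on a set $S$. Then
\begin{equation}\label{eq:pou}
\phi_j=\sigma\Big(1-\sum_{l<j}b_l\Big)-\sigma\Big(1-\sum_{l\le j}b_l\Big)
\end{equation}
is an exact partition of unity on $S$, at the price of two neurons per bump. Averaging local Taylor coefficients with these weights is a linear operation. What is left is one fixed polynomial, which is a combination of $q$-th powers. There is no grid on the feature space, so there are no cell boundaries to repair.

\emph{Scope.} Read literally, the statement in \cite{jaiswal} is false in three boundary cases, and Section~\ref{sec:examples} gives a counterexample to each. We therefore read it as follows. Intrinsic dimension $d$ means covering numbers $O(h^{-d})$, which is implied by the hypothesis of the theorem imported from \cite{nakada}. Sub-Gaussian noise has a fixed sub-Gaussian parameter, although its bound $B_e$ may grow with $n$. Finally, $C_1$ does not grow with $n$. We obtain every fixed value of $C_1$.

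\section{Prior Work}
\textbf{Approximation by ReLU Networks:} Yarotsky \cite{yarotsky} combined local Taylor polynomials, a partition of unity made of products, and a sawtooth approximation of the square. Petersen and Voigtlaender \cite{petersen} obtained multiplication at fixed depth, and Lu et al.\ \cite{lu} use sawtooth functions with many teeth. Our Lemma~\ref{lem:power} is a compact form of these constructions. The idea of evaluating the polynomial once, instead of once per patch, is also known; see \cite{petersen} and \cite[Section 3]{yz}.

The closest result to our Theorem~\ref{thm:approx} is that of Nakada and Imaizumi \cite{nakada}. They cover the support by cubes, build a cut-off Taylor network for each cube, sort the cubes into well separated families, and take a maximum over the families. Their depth bound grows linearly with the ambient dimension. Nagler and Langer \cite{nl} treat the harder case of dense networks by grid localization, memorization and median smoothing. Nagler \cite{nagler} simplifies several of these components and finds the exact rate on the full cube. Another route divides the bumps by their sum, which calls for a network approximating the reciprocal, as in \cite{fukumizu}. For sparse networks, formula \eqref{eq:pou} replaces all of these gluing devices. It is an additive version of the textbook partition $b_j\prod_{l<j}(1-b_l)$ \cite[Theorem 2.13]{rudin}. We are not aware of an earlier use of it for this purpose.

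\medskip\noindent\textbf{Least Squares Estimation:} The tools in our statistical step are classical. A Bernstein-type bound with a union bound over a discretized class goes back at least to Barron \cite{barron}. Counting sparse networks by rounding their parameters is standard; see Schmidt-Hieber \cite{sh}. The oracle inequalities in \cite{sh,ou} are of the same kind, but bound the expected error under Gaussian noise. We show that a direct argument gives the exponential tail in \eqref{eq:source} and handles the penalty, with no brackets, shells or chaining. The sensitivity of least squares to heavy tails, which drives our second example, is studied by Han and Wellner \cite{han}.

\section{Preliminaries}\label{sec:prelim}
Let $\sigma(t)=\max\{t,0\}$. A network of \emph{depth} $L$ consists of $L$ affine maps with $\sigma$ applied coordinatewise between consecutive ones. Its \emph{size} is the number of nonzero weights and biases, and its \emph{scale} is their largest modulus. Networks of equal depth can be run in parallel, and their sizes add. To compose two networks, pass the intermediate vector as $y=\sigma(y)-\sigma(-y)$, as in \cite{petersen}. The depths add, the total size at most doubles, and the scale is the larger of the two.

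Fix $\beta>0$ and put $r=\lfloor\beta\rfloor$. The H\"older ball $\mathcal H(\beta,[0,1]^D,M)$ consists of the $f\in C^r([0,1]^D)$ with
\[
\max_{|\alpha|<\beta}\sup_x|\partial^\alpha f(x)|+\max_{|\alpha|=r}\sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|_\infty^{\beta-r}}\le M .
\]
All derivatives of order at most $r$ are then bounded by $3M$. (For integer $\beta$, a derivative of order $r$ oscillates by at most $M$, and by the mean value theorem it takes a value in $[-2M,2M]$.) By Taylor's theorem, the Taylor polynomial $P_z$ of degree $r$ at $z$ satisfies
\begin{equation}\label{eq:taylor}
|f(x)-P_z(x)|\le M\|x-z\|_1^{\beta}\qquad(x,z\in[0,1]^D).
\end{equation}

Let $\mathcal N(h,S)$ be the least number of $\ell_\infty$-balls of radius $h$ that cover $S$. For $d>0$, we say that $S\subset[0,1]^D$ has \emph{intrinsic dimension at most $d$} if
\begin{equation}\label{eq:cover}
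\mathcal N(h,S)\le C_S\,h^{-d}\qquad(0<h\le1).
\end{equation}
This holds for compact $d$-dimensional smooth submanifolds. It also holds whenever the upper Minkowski dimension of $S$ is less than $d$, which is the assumption of \cite{nakada}. In Theorem~\ref{thm:approx}, its lemmas and their proofs, constants depend only on $\beta$, $M$, the covering constants and the dimensions, including the embedding dimension $p$ below.

\subsection{Two Tower Recommendation Model}
Let $\mathcal F_D(W,L,B,M)$ be the class of networks $[0,1]^D\to[-2M,2M]^p$ with size at most $W$, depth at most $L$ and scale at most $B$, where $W$ and $L$ are positive integers. For $\Phi=(W,L,B,M,\tilde W,\tilde L,\tilde B)$, the two tower class is
\[
\RPhi=\big\{R(x_u,\tilde x_i)=\langle f(x_u),\tilde f(\tilde x_i)\rangle:\ f\in\mathcal F_{D_u}(W,L,B,M),\ \tilde f\in\mathcal F_{D_i}(\tilde W,\tilde L,\tilde B,M)\big\}.
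\]
Given ratings $k_{ui}$ indexed by a set $\Omega$ of $n$ pairs, and $\lambda\ge0$, the estimator $\hat R$ is any minimizer over $\RPhi$ of
\begin{equation}\label{eq:objective}
\frac1n\sum_{(u,i)\in\Omega}\big(k_{ui}-R(x_u,\tilde x_i)\big)^2+\lambda J(R).
\end{equation}
The penalty $J$ is the sum of the squared parameters. We use only that $J\ge0$. We write $L_{ui}=\max\{L,\tilde L\}$ and $W_{ui}=\max\{W,\tilde W\}$.

\section{Asymptotic Behaviors}
The $n$ observations $(x_u,\tilde x_i,k_{ui})$ are independent and identically distributed, as the proof in \cite{jaiswal} also requires. The features have law $\mu_{ui}$ with marginals $\mu_u$ and $\mu_i$, and
\[
k_{ui}=R^*(x_u,\tilde x_i)+\xi_{ui},\qquad R^*(x_u,\tilde x_i)=\langle f^*(x_u),\tilde f^*(\tilde x_i)\rangle .
\]
The $p$ coordinates of $f^*$ lie in $\mathcal H(\beta,[0,1]^{D_u},M)$, and those of $\tilde f^*$ in $\mathcal H(\beta,[0,1]^{D_i},M)$. The noise is sub-Gaussian and bounded:
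\begin{equation}\label{eq:noise}
\E\big[e^{t\xi_{ui}}\mid x_u,\tilde x_i\big]\le e^{t^2\tau^2/2}\quad(t\in\mathbb R),\qquad |\xi_{ui}|\le B_e .
\end{equation}

\subsection{Problem Formulation and Analysis}
We first ask how large $\Phi$ must be for $\RPhi$ to approximate $R^*$. Let $q$ be the least power of two with $q\ge\beta+1$, and put
\[
d_{ui}=\max\{d_u,d_i\},\qquad s=\frac{\max\{1,d_{ui}\}}{\beta},\qquad L_0(d)=9+\Big\lceil\frac{2\beta}{d}\log_2q\Big\rceil .
\]

\begin{theorem}\label{thm:approx}
Let $\Supp(\mu_u)$ and $\Supp(\mu_i)$ have intrinsic dimensions at most $d_u$ and $d_i$. There is a constant $C_0$ with the following property. If $0<\epsilon\le1$ and
\[
W\ge C_0\epsilon^{-d_u/\beta},\quad \tilde W\ge C_0\epsilon^{-d_i/\beta},\quad L\ge L_0(d_u),\quad\tilde L\ge L_0(d_i),\quad B,\tilde B\ge C_0\epsilon^{-s},
\]
then some $R\in\RPhi$ satisfies $|R-R^*|\le2pM\epsilon$ on $\Supp(\mu_u)\times\Supp(\mu_i)$.
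\end{theorem}

Theorem~\ref{thm:approx} is the counterpart of \cite[Theorem 4.1]{jaiswal}. The depth does not involve the ambient dimensions. For $\beta\ge2$ we have $L_0(d)\le10+6\beta\log_2\beta/d$, which is the order required in \cite{jaiswal}. The proof uses two networks, of which the first is exact.

\begin{lemma}\label{lem:pou}
Let $S\subset[0,1]^D$ satisfy \eqref{eq:cover} and let $0<h\le1$. There are $m=O(h^{-d})$ points $z_j\in S$ and functions $\phi_j\ge0$ such that $\sum_j\phi_j=1$ on $S$ and $\phi_j(x)=0$ when $\|x-z_j\|_1\ge2h$. On $[0,1]^D$, the map $x\mapsto(x,\phi_1(x),\dots,\phi_m(x))$ is computed by a network of depth $4$, size $O(h^{-d})$ and scale $O(1/h)$.
\end{lemma}

\begin{lemma}\label{lem:power}
Let $d>0$ and $0<h\le1$. Some network of depth at most $\max\{2,\,2(\beta/d)\log_2q\}$, with size and scale $O(h^{-d})$, is within $O(h^\beta)$ of $t\mapsto t^q$ on $[-1,1]$.
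\end{lemma}

Only a bounded number of copies of the second network are needed, so each may be as large as the whole partition of unity. The proofs are in Appendix~\ref{app:approx}.

\subsection{Robust Convergence}
Two more lemmas control the estimation error. The first replaces $\RPhi$ by a finite set.

\begin{lemma}\label{lem:net}
Let $Q\ge\max\{7,p,4pM,D_u,D_i,W_{ui},L_{ui},B,\tilde B\}$. There is a set $\cG\subset\RPhi$ with $\log|\cG|\le22L_{ui}W_{ui}\log Q$ such that every $R\in\RPhi$ is uniformly within $1/Q$ of a member of $\cG$.
\end{lemma}

The second concerns a single $R$. Every $R\in\RPhi$ satisfies $|R-R^*|\le F:=5pM^2$. Put $\theta=1/(16(\tau^2+F^2))$ and
\[
\cE(R)=\|R-R^*\|_{L^2(\mu_{ui})}^2,\qquad
\cE_n(R)=\frac1n\sum_{(u,i)\in\Omega}\Big[\big(k_{ui}-R(x_u,\tilde x_i)\big)^2-\xi_{ui}^2\Big].
\]

\begin{lemma}\label{lem:dev}
For each $R\in\RPhi$, each $t>0$ and either choice of sign,
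\[
P\Big(\pm\big(\cE_n(R)-\cE(R)\big)>\tfrac14\cE(R)+t\Big)\le e^{-n\theta t}.
\]
\end{lemma}

The deviation allowed in Lemma~\ref{lem:dev} grows with $\cE(R)$, while the probability bound is the same for all $R$. This is why no shells are needed.

\begin{theorem}\label{thm:main}
Let $a\ge2$ and $\Gamma\ge1$, and put
\[
N=n^{\frac{d_{ui}}{2\beta+d_{ui}}},\qquad \eta^2=\Gamma L_{ui}\,n^{-\frac{2\beta}{2\beta+d_{ui}}}\log^2n,\qquad\kappa=\frac{\theta}{704a}.
\]
Suppose that $W_{ui}\le\kappa\Gamma N\log n$, that $W_{ui},L_{ui},B,\tilde B\le n^a$, and that $B_e\le n$. The following hold for $n\ge n_0(p,M,D_u,D_i)$.
\begin{enumerate}
\item[(i)] Suppose that the supports are as in Theorem~\ref{thm:approx} and that
\[
W,\tilde W\ge C_0N,\qquad L\ge L_0(d_u),\qquad\tilde L\ge L_0(d_i),\qquad B,\tilde B\ge C_0\,n^{\frac{\beta s}{2\beta+d_{ui}}}.
\]
Then some $R_0\in\RPhi$ has $\|R_0-R^*\|^2_{L^\infty(\mu_{ui})}\le\eta^2/4$.
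\item[(ii)] If a nonrandom $R_0\in\RPhi$ satisfies $\cE(R_0)\le\eta^2/4$ and $4\lambda J(R_0)\le\eta^2$, then
\[
P\Big(\|\hat R-R^*\|^2_{L^2(\mu_{ui})}\le\eta^2\Big)\ge1-2\exp\Big(-\frac{\theta}{32}\,\Gamma L_{ui}N\log^2n\Big).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains \eqref{eq:source}. Take $\Gamma=1$, $a=s+2$, $L=L_0(d_u)$ and $\tilde L=L_0(d_i)$, with sizes and scales of the orders prescribed in \cite{jaiswal}:
\[
W=\tilde W=\lfloor\kappa N\log n\rfloor,\qquad B=n^{\frac{2\beta s}{2\beta+d_u}}\log n,\qquad\tilde B=n^{\frac{2\beta s}{2\beta+d_i}}\log n .
\]
All the conditions on $\Phi$ hold for large $n$, and (i) supplies the approximant $R_0$ as it is defined in \cite{jaiswal}. The hypotheses there are $4\lambda J(R_0)\le\eta^2/\log n$ and $B_e=O(n^c)$ with $c<d_{ui}/(4\beta+2d_{ui})$, and they imply ours. Our exponent has an extra factor $\log n$, so \eqref{eq:source} follows for every fixed $C_1$ once $n$ is large. Larger depths and larger values of $s$ are allowed as well. A larger constant in $W=O(N\log n)$ changes only the constant $\Gamma$. The proof is in Appendix~\ref{app:main}.

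\section{Synthetic Instances}\label{sec:examples}
These examples justify the three readings adopted in the introduction. The proof of Theorem~\ref{thm:main} does not use them. In each, $p=M=D_u=D_i=1$ and $d_u=d_i=d$, there is a single item, and $\tilde f^*=1$.

\medskip\noindent\textbf{The Endpoint Dimension:} The printed hypothesis is that the Minkowski dimension is at most $d$. It gives \eqref{eq:cover} for every $d'>d$, and hence Theorem~\ref{thm:main} with $d'$ in place of $d$. It does not suffice for $d$ itself.

Take $\beta=1/4$ and $d=1/2$, so that \eqref{eq:source} claims an error $O(n^{-1/2}\log^2n)$. For $l=1,2,\dots$ in turn, lay end to end $2^l$ intervals of length $\delta_l=c_0l^{22}4^{-l}$, where $c_0$ makes the total length $1$. Let $\mu_u$ spread a mass proportional to $l^{-2}$ evenly over the midpoints of level $l$. The support is covered by $O(l^{22}2^l)$ balls of radius $4^{-l}$, so its Minkowski dimension is at most $1/2$. Let $f^*$ be a tent of height $\pm\delta_l^{1/4}/8$ on each interval. For all choices of signs, $f^*\in\mathcal H(1/4,[0,1],1)$.

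For $n=\lceil4^l/l^{12}\rceil$, consider the class with sizes $\lceil\sqrt n\log^2n\rceil$, depths $\lceil\log n\rceil$ and scales $Q=n^{\log n}$. It eventually contains any class of the orders in \cite{jaiswal}, whatever the constants. Lemma~\ref{lem:net} gives $\log|\cG|=O(2^l/l)$. By Hoeffding's inequality, random signs agree with those of a given function at more than three quarters of the $2^l$ midpoints with probability at most $\exp(-2^l/8)$. So for each large $l$ we can fix the signs of level $l$ so that no member of $\cG$ agrees with them that often. For the resulting $f^*$ and these $n$, every $R$ in the class has
\[
\cE(R)\gtrsim l^{-2}\delta_l^{1/2}\asymp n^{-1/2}\log^3n .
\]

\medskip\noindent\textbf{A Growing Sub-Gaussian Parameter:} Bounded variance together with $B_e=O(n^c)$ cannot replace a fixed $\tau$. Take $\beta=1/5$, $d=1/2$, $f^*=0$, $\lambda=0$ and $\mu_u(\{1/j\})\propto j^{-5/4}$ for $j\ge1$. Then \eqref{eq:cover} holds, $N=n^{5/9}$, and the claimed error is $O(n^{-4/9}\log^2n)$. Let the noise be independent of the features, equal to $\pm n^{1/4}$ with probability $n^{-1/2}/2$ each, and otherwise $0$. Its variance is $1$, and $c=1/4<5/18$ is permitted.

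With probability tending to one, at most $2\sqrt n$ ratings are nonzero, all at points $1/j$ with $j<n^3$. The mean rating at each sampled point, clipped to the range $[-4,4]$ of the class, is then interpolated by a combination of at most $2\sqrt n$ hats $\sigma(1-n^6|x-1/j|)$. This takes depth $7$, scale $n$ and size $O(\sqrt n)=o(N)$. For any $\Phi$ as in Theorem~\ref{thm:main}(i), $\hat R$ therefore equals the clipped mean at every sampled point.

Now consider the points with $n^{3/5}\le j\le2n^{3/5}$, each of mass $\asymp n^{-3/4}$. By Chernoff's bound, with probability tending to one each is sampled $\asymp n^{1/4}$ times, and together they receive $\asymp n^{7/20}$ nonzero ratings. The expected number of pairs of these ratings that share a point is $O(n^{1/10})$. So with probability tending to one, $|\hat R|\gtrsim1$ at $\gtrsim n^{7/20}$ of the points, and $\cE(\hat R)\gtrsim n^{-2/5}$. This exceeds the claimed error.

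\medskip\noindent\textbf{A Growing Constant $C_1$:} The printed $C_1$ is proportional to $25p^2M^4+B_e^2$, whereas the proof in \cite{jaiswal} produces the reciprocal of this factor. Theorem~\ref{thm:main} covers both versions when $B_e$ is fixed, and the reciprocal when $B_e$ grows. The remaining case is false. Take one user, $\beta=1/4$, $d=1$, $f^*=0$, $\lambda=0$ and uniform $\pm1$ noise, with the permitted bound $B_e=n^{1/4}$. With probability $2^{-n}$ all ratings equal $1$, and then $\cE(\hat R)=1$. The printed failure probability is at most $\exp(-n^{7/6})$ for large $n$, which is smaller.

\section{Summary and Outlook}
The convergence rate of the two tower model follows from four elementary facts: a telescoping partition of unity, a recursion for the square, a count of sparse networks and one exponential moment. The inner product enters only through its boundedness and its Lipschitz constant. The same argument therefore applies to any fixed Lipschitz score of the two embeddings.

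\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\noindent\textbf{Proof of Lemma~\ref{lem:pou}:}
Choose a maximal set $z_1,\dots,z_m\in S$ with pairwise $\ell_1$-distances greater than $h$. An $\ell_\infty$-ball of radius $h/(2D)$ contains at most one such point, so $m\le C_S(2D/h)^d$. Put
\[
b_j(x)=\sigma\big(2-\|x-z_j\|_1/h\big)
\]
and define $\phi_j$ by \eqref{eq:pou}. Then $0\le\phi_j\le b_j$, so $\phi_j$ vanishes where required. By maximality, every $x\in S$ has $b_j(x)\ge1$ for some $j$. Telescoping gives $\sum_j\phi_j=1-\sigma(1-\sum_jb_j)=1$ on $S$.

To make the network sparse, drop from both sums in \eqref{eq:pou} every $l$ with $\|z_l-z_j\|_1\ge4h$. This does not change $\phi_j$. Indeed, where $b_j=0$ both versions vanish, and where $b_j>0$ the dropped terms vanish. At most $9^D$ terms remain, because the $\ell_1$-balls of radius $h/2$ about the remaining points are disjoint and lie in a ball of radius $9h/2$.

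The first hidden layer computes the vectors $\sigma(x-z_j)$ and $\sigma(z_j-x)$, whose entries sum to $\|x-z_j\|_1$. The second computes the $b_j$, and the third the two terms of each $\phi_j$. The output layer subtracts them. The input is carried along as $x=\sigma(x)$. This uses $O(1)$ parameters for each $j$, all of modulus $O(1/h)$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:power}:}
Let $K=\lceil h^{-d}\rceil$. A continuous piecewise linear function on $[-1,1]$ with knots in $\mathbb Z/K$ is its value at $-1$ plus a combination of the $2K$ functions $\sigma(t-j/K)$, $-K\le j<K$. The coefficients are the first slope and the changes of slope. If the values and slopes are $O(K)$, this is a network of depth $2$ with size and scale $O(K)$. When $\beta\le2d$ we take the linear interpolant of $t^q$ at these knots, whose error is $O(K^{-2})=O(h^\beta)$.

Otherwise put $\ell=\lceil\beta/(2d)\rceil\le\beta/d$ and
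\[
T(t)=\dist(Kt,2\mathbb Z)\in[0,1],\qquad g(t)=t^2-K^{-2}T(t)^2 .
\]
Where $|Kt-2j|\le1$ we have $g(t)=4jt/K-4j^2/K^2$. So both $T$ and $g$ are piecewise linear functions of the kind just described. Writing $T^{\circ j}$ for the $j$-th iterate, we have the telescoping sum
\[
\psi(t):=\sum_{j=0}^{\ell-1}K^{-2j}g\big(T^{\circ j}(t)\big)=t^2-K^{-2\ell}\,T^{\circ\ell}(t)^2 .
\]
Thus $\psi$ maps $[-1,1]$ into itself, and $|\psi(t)-t^2|\le K^{-2\ell}\le h^\beta$. It is computed from $(t,0)$ by the $\ell$ steps $(t,y)\mapsto(T(t),\,y+K^{-2j}g(t))$, each of depth $2$.

Now iterate $\psi$ a total of $\log_2q$ times. Squaring is $2$-Lipschitz on $[-1,1]$, so each iteration at most doubles the error and adds $h^\beta$. The result is within $qh^\beta$ of $t^q$. Its depth is $2\ell\log_2q$, and its size and scale are $O(K)$. \qed

\medskip\noindent\textbf{Completing the proof:}
Let $f\in\mathcal H(\beta,[0,1]^D,M)$ and let $S$ satisfy \eqref{eq:cover}. Take $z_j$ and $\phi_j$ from Lemma~\ref{lem:pou}. Expand $P_{z_j}(x)=\sum_{|\alpha|\le r}c_{j\alpha}x^\alpha$. Since $z_j\in[0,1]^D$ and the derivatives are bounded, $|c_{j\alpha}|\le C$ for a constant $C$. Put $a_\alpha=\sum_jc_{j\alpha}\phi_j$. For $x\in S$ we have $|a_\alpha(x)|\le C$ and, by \eqref{eq:taylor},
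\begin{equation}\label{eq:blend}
\Big|f(x)-\sum_{|\alpha|\le r}a_\alpha(x)x^\alpha\Big|=\Big|\sum_j\phi_j(x)\big(f(x)-P_{z_j}(x)\big)\Big|\le M(2h)^\beta .
\end{equation}
As $r+1\le q$, each $(a_\alpha(x)/C)\,x^\alpha$ is a product of $q$ numbers in $[-1,1]$, after padding with ones. Apply to it the polarization identity
\[
y_1\cdots y_q=\frac{q^q}{2^q\,q!}\sum_{e\in\{\pm1\}^q}e_1\cdots e_q\Big(\frac{e_1y_1+\dots+e_qy_q}{q}\Big)^q,
\]
which holds because the sum over signs cancels every monomial except $y_1\cdots y_q$. We obtain
\[
\sum_{|\alpha|\le r}a_\alpha(x)x^\alpha=\sum_\nu\gamma_\nu\,w_\nu(x)^q ,
\]
with $O(1)$ terms and $\gamma_\nu=O(1)$. Each $w_\nu$ is an affine function of $(x,\phi_1,\dots,\phi_m)$ with bounded coefficients, and $|w_\nu|\le1$ on $S$.

Compose four networks: that of Lemma~\ref{lem:pou}; the affine map to $(w_\nu)_\nu$; parallel copies of that of Lemma~\ref{lem:power}; and the sum with weights $\gamma_\nu$, clipped to $[-M,M]$ by $y\mapsto\sigma(y+M)-\sigma(y-M)-M$. Clipping does not increase the error, since $|f|\le M$. By \eqref{eq:blend} and Lemma~\ref{lem:power}, the result is within $O(h^\beta)$ of $f$ on $S$. Its size is $O(h^{-d})$, its scale is $O(h^{-\max\{1,d\}})$, and its depth is at most
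\[
4+1+\max\{2,\,2(\beta/d)\log_2q\}+2\le L_0(d).
\]

Choose $h$ to be a small constant times $\epsilon^{1/\beta}$, so that the error is at most $\epsilon$. Do this in parallel for the $p$ coordinates of $f^*$ on $\Supp(\mu_u)$, and likewise for $\tilde f^*$ on $\Supp(\mu_i)$. All coordinates, true and approximate, are bounded by $M$. So each of the $p$ products in the inner product is in error by at most $2M\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Proof of Lemma~\ref{lem:net}:}
Consider the user tower. A hidden neuron whose incoming weights and bias all vanish outputs $0$. After deleting or adding such neurons, every hidden layer has exactly $W$ neurons. For a given depth there are then at most $LQ(Q+1)\le2Q^3$ parameter positions.

Put $\rho=Q^{-2L-3}$ and cut $[-Q,Q]$ into at most $3Q/\rho$ intervals of length at most $\rho$. The \emph{type} of a network records its depth, the positions of its nonzero parameters, and the interval containing each of them. The number of types is at most
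\[
L\,(1+6Q^4/\rho)^W\le Q^{1+(2L+8)W}\le Q^{11LW}.
\]
Each neuron has at most $Q$ nonzero parameters, each of modulus at most $Q$. So on the unit cube the outputs of layer $l$ are bounded by $Q^{2l}$. For two networks of the same type, the largest difference $\Delta_l$ between these outputs satisfies $\Delta_0=0$ and
\[
\Delta_l\le Q^2\Delta_{l-1}+Q\rho\,Q^{2l-2}.
\]
Hence $\Delta_l\le l\rho Q^{2l}\le Q^{-2}$ for $l\le L$.

The same holds for the item tower. Let $\cG$ contain one member of $\RPhi$ for each pair of types that occurs. The coordinates of both towers are bounded by $2M$, so two models with the same pair of types differ by at most $4pMQ^{-2}\le1/Q$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:dev}:}
Write $g=R-R^*$. Then $n\cE_n(R)$ is a sum of $n$ independent copies of $Y=g^2-2\xi g$. Conditioning on the features and using \eqref{eq:noise} gives $\E e^{\pm\theta Y}\le\E e^{vg^2}$, where $v=\pm\theta+2\theta^2\tau^2$. We have $|v|\le2\theta$ and $|v|g^2\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $g^4\le F^2g^2$,
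\[
\E e^{\pm\theta Y}\le1+\big(\pm\theta+2\theta^2\tau^2+4\theta^2F^2\big)\cE(R)\le\exp\Big(\theta\big(\pm1+\tfrac14\big)\cE(R)\Big).
\]
Take the $n$-th power and apply Markov's inequality. \qed

\medskip\noindent\textbf{Completing the proof:}
For (i), apply Theorem~\ref{thm:approx} with $\epsilon=n^{-\beta/(2\beta+d_{ui})}$. We have $(2pM\epsilon)^2\le\eta^2/4$ as soon as $\log n\ge4pM$.

For (ii), put $t=\eta^2/16$ and take $\cG$ from Lemma~\ref{lem:net} with $Q=n^a$. Since $n\eta^2=\Gamma L_{ui}N\log^2n$,
\[
\log|\cG|\le22a\kappa\,\Gamma L_{ui}N\log^2n=n\theta t/2 .
\]
By Lemma~\ref{lem:dev}, outside an event of probability at most $(|\cG|+1)e^{-n\theta t}\le2e^{-\theta n\eta^2/32}$,
\[
\cE_n(R_0)\le\tfrac54\cE(R_0)+t\qquad\text{and}\qquad\tfrac34\cE(R)\le\cE_n(R)+t\quad\text{for all }R\in\cG .
\]
Replacing $\hat R$ by a member of $\cG$ within $1/Q$ of it changes $\cE$ by at most $2F/Q$, and $\cE_n$ by at most $(2F+2B_e)/Q$. These sum to at most $(4F+2n)/n^2$. This is at most $t$ for $n\ge n_0$, because $t\ge(\log^2n)/(16n)$. Finally, $\hat R$ minimizes \eqref{eq:objective} and $J\ge0$, so
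\begin{align*}
\tfrac34\cE(\hat R)&\le\cE_n(\hat R)+2t\le\cE_n(R_0)+\lambda J(R_0)+2t\\
&\le\tfrac54\cE(R_0)+\lambda J(R_0)+3t\le\Big(\tfrac5{16}+\tfrac4{16}+\tfrac3{16}\Big)\eta^2=\tfrac34\eta^2 .
\end{align*}
Thus $\cE(\hat R)\le\eta^2$. \qed

\section{Limitations}
Like \eqref{eq:source}, Theorem~\ref{thm:main} says nothing about training. Its proof applies to any $\hat R\in\RPhi$ whose objective value is at most that of $R_0$. We have not optimized constants. In particular, $C_0$ contains a factor $9^D$, whereas \cite{nakada} states a constant polynomial in the ambient dimension $D$; this dependence is not tracked in \cite{jaiswal}. The leading constant $\Gamma=1$ is reached only once $\log n$ exceeds $C_0/\kappa$. For smaller $n$, or when $\tau$ grows with $n$, the theorem applies with a correspondingly larger $\Gamma$.

\end{document}
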